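# One Preemptive Plan for All Speeds: A Tight Bound for Precedence Constrained Jobs on Uniformly Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $n$ precedence constrained jobs can be divided into parallel rounds before anything is known about the machines. A *plan* cuts the jobs into pieces and arranges the pieces in a sequence of rounds that respects the precedence order. Once $m$ machines and their speeds are given, the rounds are run one after another, each by an optimal preemptive schedule. For identical machines, Brent's theorem provides one plan that is within a factor 2 of optimal for every $m$. We give a polynomial time algorithm that sees only the jobs and returns one plan whose makespan is $O(\log m/\log\log m)$ times the preemptive optimum, for every $m$ and all speeds at once. This is the ratio that Li obtained with the speeds given in advance. We prove that it is best possible for a single plan, even for series-parallel orders, and even if all machines but one are identical. The same plan is within $O(\log n/\log\log n)$ of optimal when the time of a round is any symmetric norm of the amounts processed in it. We also show that a constant ratio can require a library of $m^{\Omega(1)}$ plans, and that $2m$ plans suffice. The algorithm starts from the maximal chain decomposition of Chekuri and Bender.

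## 1 Introduction

A parallel computation is usually described as a sequence of rounds, with no reference to the machine that will run it. For identical processors this is justified by the argument of Brent [1], which is closely related to Graham's analysis of list scheduling [10]. Start every job as early as possible on unlimited processors, and run the resulting rounds on the $m$ processors at hand. The time taken is at most the longest chain plus the average load, and so at most twice the optimum, whatever $m$ is. We ask what becomes of this principle when the machines have different speeds.

The input consists of jobs $1,\ldots,n$ with sizes $p_j>0$ and a partial order $\prec$. A job may be processed only after its predecessors are complete. Machine $i$ processes $s_i$ units of work per unit time, where $s_1\ge\cdots\ge s_m>0$. When the speeds are known, minimizing the makespan is the problem $Q|prec|C_{\max}$. Jaffe [14] obtained the ratio $O(\sqrt m)$ for it. Chudak and Shmoys [3] obtained $O(\log m)$ from a linear program, and Li [16] rounded that program with ratio $O(\log m/\log\log m)$, the best published bound that we know. All three algorithms use the speeds from the outset.

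The combinatorial $O(\log m)$ algorithm of Chekuri and Bender [2] is different. Its main step decomposes the jobs by repeatedly removing a longest chain, and this step never looks at the machines. The speeds enter only when the chains are allocated and list scheduled. This suggests our question. *Can the whole division of the work into rounds be fixed without knowing the machines, and at what loss?*

We call such a division a plan, and we show that the loss is $\Theta(\log m/\log\log m)$. The rounds of a plan are run preemptively, and each ends before the next begins. With known speeds this format loses nothing against the preemptive optimum, so the loss is due entirely to not knowing the machines. Our upper bound is achieved in polynomial time, without knowledge even of $m$. Our lower bound needs no complexity assumption and uses only two speeds. It concerns fixed plans, and it does not apply to schedulers that rearrange the work at run time.

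We know of no earlier treatment of this question. The closest model is speed-robust scheduling, studied by Stein and Zhong [18] and Eberle et al. [4], in which independent jobs are packed into bags before the machines are revealed. Epstein et al. [5] find one job sequence for a single machine of unknown varying speed. Lindermayr, Megow and Rapp [17] minimize total completion time online without knowing the exact speeds. Gupta, Kumar and Singla [11] sketch a lower bound of the same order as ours, also with one fast machine, but there the speeds are known and the job sizes are hidden. Approximating all symmetric norms by one solution is studied by Goel and Meyerson [8], and by a small library of solutions by Gupta, Moondra and Singh [12]. In those papers the norm is applied to one cost vector, whereas we sum it over rounds. Our algorithm takes the chain decomposition and its lower bound from [2], the balance between chain length and load from [3], and the use of classes with a polylogarithmic ratio from [16].

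Section 2 defines plans and recalls the facts we need. Section 3 proves the lower bound. Section 4 gives the algorithm and its analysis, followed by results on non-preemptive schedules and on libraries of plans.

## 2 Preliminaries

Logarithms are to base 2 unless a base is shown. Put $\lambda(m)=\log m/\log\log m$ for $m\ge16$, and $\lambda(m)=2$ otherwise. For $x\in\mathbb R^n_{\ge0}$, let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of $x$, or of all entries if $k>n$.

**Definition 1.** A *plan* is a finite sequence $X=(x^1,x^2,\ldots)$ of vectors in $\mathbb R^n_{\ge0}$, called *rounds*, such that $\sum_t x^t_j=p_j$ for each $j$, and $t<t'$ whenever $j\prec j'$, $x^t_j>0$ and $x^{t'}_{j'}>0$.

The pieces in one round are independent, so the time needed for a round is given by a classical formula.

**Theorem 1 (Horvath, Lam and Sethi [13]; Gonzalez and Sahni [9]).** *The optimal preemptive makespan of independent jobs with size vector $x$ is*

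$$\|x\|_s=\max_{1\le k\le n}\frac{\mathrm{top}_k(x)}{s_1+\cdots+s_{\min\{k,m\}}}.$$

The makespan of a plan is therefore $C_s(X)=\sum_t\|x^t\|_s$. Cutting any preemptive schedule at its completion times gives a plan of no larger makespan. Hence $\min_X C_s(X)$ is the optimal preemptive makespan, which we denote by $C^*_s$.

A norm $N$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The function $\|\cdot\|_s$, applied to absolute values, is an example. We write $C_N(X)=\sum_tN(x^t)$. We use Fan's dominance theorem [6]: if $x,y\ge0$ and $\mathrm{top}_k(x)\le\mathrm{top}_k(y)$ for all $k$, then $N(x)\le N(y)$ for every symmetric norm.

Let $\mathbf 1_k$ have $k$ ones and $n-k$ zeros. Define the *capacity* $S(k)=k/N(\mathbf 1_k)$ for $k\le n$, and $S(k)=S(n)$ for $k>n$. For $\|\cdot\|_s$ and $k\le n$, this is $s_1+\cdots+s_{\min\{k,m\}}$. Dominance shows that $S(k)$ is non-decreasing and $S(k)/k$ is non-increasing. Comparing $x$ with $(\mathrm{top}_k(x)/k)\mathbf 1_k$, it also gives

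$$\mathrm{top}_k(x)\le S(k)\,N(x).\tag{1}$$

The length $|P|$ of a chain $P$ is the total size of its jobs.

**Definition 2 ([2]).** A *maximal chain decomposition* is a partition of the jobs into chains $P_1,\ldots,P_\ell$ such that each $P_i$ is a longest chain in $P_i\cup\cdots\cup P_\ell$.

It can be found in $O(n^3)$ time [2]. Put $\mu=(|P_1|,\ldots,|P_\ell|,0,\ldots,0)\in\mathbb R^n$ and $\Lambda(k)=\mathrm{top}_k(\mu)$. Then $\Lambda(k)$ is non-decreasing and $\Lambda(k)/k$ is non-increasing. The lower bound of [2] says that $\|\mu\|_s\le C^*_s$. We need it for general norms.

**Lemma 1.** *For every symmetric norm $N$ and every plan $Y$, we have $N(\mu)\le C_N(Y)$.*

*Proof.* For each round, form the vector whose $i$th entry is the work done on $P_i$. A round contains at most one job of each chain, so this vector has the same norm as the round. These vectors sum to $\mu$. ∎

If the order is a disjoint union of chains, we can run each $P_i$ at rate $|P_i|$ and cut at the completion times. This plan costs exactly $N(\mu)$, so it is optimal for all speeds. Thus identical machines lose at most a factor 2, and chains lose nothing. The general case is different.

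## 3 A lower bound

We first describe the idea. The jobs come in stages of $K$ types, and stages of higher type are wider and shorter. For each type $c$ there is a set of machines on which lower types are cheap because they contain little work, and higher types are cheap because they are short. On these machines a plan is good only if it runs many stages of type $c$ together. We take several independent sequences of stages, which visit the types in different orders. A plan can align the sequences at any one type. Aligning them at all types would produce a short common supersequence of the orders.

A word containing all permutations of $K$ letters must have quadratic length [15]. A standard counting argument shows that polynomially many permutations already force this.

**Lemma 2.** *For $K\ge2$ there are permutations $\pi_1,\ldots,\pi_{K^2}$ of $\{1,\ldots,K\}$ with the following property. For every non-empty set $A$ of letters, a word that contains the restriction of each $\pi_i$ to $A$ as a subsequence has length greater than $|A|^2/6$.*

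*Proof.* Choose the permutations independently and uniformly. For $|A|=k$, it suffices to consider words over $A$ of length exactly $\lfloor k^2/6\rfloor$. A permutation of $A$ contained in such a word is determined by choosing one occurrence of each letter. By the inequality of arithmetic and geometric means, there are at most $(k/6)^k\le2^{-k}k!$ choices. So the word contains all $K^2$ restrictions with probability at most $2^{-kK^2}$. Summing over sets and words, the probability of failure is at most

$$\sum_{k=1}^K K^kK^{k^2/6}2^{-kK^2}\le\sum_{k\ge1}\left(K^{1+K/6}2^{-K^2}\right)^k\le\sum_{k\ge1}4^{-k}<1.\qquad∎$$

**Definition 3.** The instance $I_K$ consists of $K^2$ mutually independent *strands*. Each strand has one *stage* of each type $c=1,\ldots,K$. A stage of type $c$ consists of $w_c=(4K^2)^c$ independent jobs of size $2^{-c}$. In strand $i$ the stages are ordered by $\pi_i$, and every job precedes all jobs in later stages of that strand.

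This order is series-parallel and has $n_K<(2K)^{2K+2}$ jobs. A stage of type $c$ has total size $V_c=(2K^2)^c$. For a plan $X$ of $I_K$, put

$$\Phi_c(X)=\frac1{V_c}\sum_t\mathrm{top}_{w_c}(x^t).$$

**Lemma 3.** *For every plan $X$ of $I_K$ and every non-empty set $A$ of types, $\sum_{c\in A}\Phi_c(X)>|A|^2/6$.*

*Proof.* Go through the rounds in order, keeping the partial sums of each $\Phi_c(X)$. At each round write down, in any order, the letters $c\in A$ for which the integer part of the partial sum has increased. The resulting word has length at most $\sum_{c\in A}\Phi_c(X)$.

A stage of type $c\in A$ has $w_c$ jobs and total size $V_c$. The rounds from its first to its last therefore add at least 1 to the partial sum, and one of them writes $c$. These intervals of rounds are disjoint within strand $i$ and occur in the order $\pi_i$. So the word contains every restricted permutation, and Lemma 2 applies. ∎

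For $m>n_K$, let $s^c$ consist of one machine of speed $V_c$ and $m-1$ machines of speed $2^{-c}$.

**Lemma 4.** *The instance $I_K$ has a non-preemptive schedule of length at most 3 on $s^c$.*

*Proof.* The jobs of types below $c$ have total size $K^2\sum_{c'<c}(2K^2)^{c'}\le V_c$. Assign them to the fast machine, and give every other job its own slow machine. Let no machine idle while one of its jobs is available.

Trace a chain back from the last job to finish, always moving to the predecessor that finished last. At every moment either the fast machine is busy or a job of this chain runs on a slow machine. The first case lasts for at most one time unit. The chain has at most one job of each type, so the second lasts for at most $\sum_{c'\ge c}2^{c-c'}\le2$. ∎

**Theorem 2.** *For every sufficiently large $m$ there is a series-parallel instance such that every plan $X$ has $C_s(X)=\Omega(\log m/\log\log m)\,C^*_s$ for some set $s$ of one fast machine and $m-1$ identical slow machines. The same holds for the expected makespan of a random plan.*

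*Proof.* Take the largest $K$ with $(2K)^{2K+2}\le m$, so that $K=\Theta(\lambda(m))$. The $w_c$ fastest machines of $s^c$ have total speed at most $2V_c$. Hence $C_{s^c}(X)\ge\Phi_c(X)/2$, and Lemma 3 gives

$$\frac1K\sum_{c=1}^KC_{s^c}(X)>\frac K{12}.$$

This inequality survives taking expectations. By Lemma 4, some $s^c$ has ratio at least $K/36$. ∎

## 4 The approximation algorithm

The algorithm gives each job a *rank*. Informally, a job of rank $b$ is meant to share the $r^b$ fastest machines, for a parameter $r$. The chain decomposition tells us a rate that these machines must be able to supply, and we run the job at that rate. Low ranks make chains short, but they load the few fastest machines.

The decomposition also gives initial ranks with short chains and a moderate overload. We then improve the ranks by a linear program in which no speeds appear. The main step of the analysis shows that if the remaining load were too high for some set of machines, an optimal schedule for those machines would yield a better solution of the program.

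Let $W=\sum_jp_j$, $H=|P_1|$ and $M=W/H\le n$. Set

$$r=\max\{2,\lceil(\log M)^{1/12}\rceil\},\qquad E=\lfloor\log_rM\rfloor.$$

We have not tried to optimize the constants. With these choices,

$$E+1=O(\lambda(M)),\qquad r^{11}=O(\lambda(M)).\tag{2}$$

For integers $b\ge0$, put $\Lambda_b=\Lambda(r^b)$ and define the *rate* $v_b=\Lambda_b/r^b$. Then $v_0=H$, and

$$\Lambda_b\le\Lambda_{b+1}\le r\Lambda_b,\qquad v_b/r\le v_{b+1}\le v_b.\tag{3}$$

For $0\le e\le E$, *epoch* $e$ is the set of $b$ with $r^eH\le\Lambda_b<r^{e+1}H$. By (3) the epochs are consecutive non-empty intervals. The last is infinite. Let $f_e$ be the first element of epoch $e$, so that $f_0=0$. The set $R$ of *ranks* consists of the first $r^2$ elements of each epoch, or all of them if there are fewer. Thus $|R|\le r^2(E+1)$.

The *base rank* of a job in $P_i$ is $f_e$, where $e$ is the largest index with $r^{f_e}\le i$. A *fractional assignment* $z$ divides each $p_j$ into amounts $z_{jb}\ge0$, using only ranks $b\in R$ that are at least the base rank of $j$. Define

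$$T(z)=\max_{\text{chains }P}\ \sum_{j\in P}\sum_b\frac{z_{jb}}{v_b},\qquad F_b(z)=\sum_j\sum_{b'\le b}z_{jb'}.$$

> 1. **find** a maximal chain decomposition, and from it the ranks, rates and base ranks.
> 2. **find** a fractional assignment $z^*$ that minimizes
> $$\Psi(z)=T(z)+\frac1{r^4}\sum_{b\in R}\frac{F_b(z)}{\Lambda_b}.$$
> 3. **let** $a(j)$ be the least rank $b$ with $\sum_{b'\le b}z^*_{jb'}\ge p_j/2$.
> 4. **simulate** the schedule in which each job $j$ starts as soon as its predecessors finish and runs at rate $v_{a(j)}$.
> 5. **cut** this schedule at its completion times and **return** the resulting plan $X$.

**Fig. 1.** Algorithm Chain-Plan

Step 2 is a linear program of polynomial size, since $T(z)$ can be expressed with one completion time variable per job. It is a time–cost tradeoff problem of the classical kind [7]. Step 3 is the usual threshold rounding, as in [3, 16]. The plan has at most $n$ rounds.

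**Lemma 5.** *If $b$ is a rank in epoch $e$, every fractional assignment has $F_b(z)\le r^{e+2}H\le r^2\Lambda_b$. Moreover, $T(z^*)\le2(E+1)$.*

*Proof.* If $e<E$, the jobs with base rank at most $b$ lie in chains $P_i$ with $i<r^{f_{e+1}}$. Their total size is at most $\Lambda_{f_{e+1}}<r^{e+2}H$. If $e=E$, use $W<r^{E+1}H$.

Now let $z^0$ put each job at its base rank. Jobs of base rank $f_e$ lie in chains $P_i$ with $i\ge k=r^{f_e}$. By Definition 2, any chain of such jobs has length at most $\mu_k\le\Lambda(k)/k=v_{f_e}$. Hence $T(z^0)\le E+1$, and

$$T(z^*)\le\Psi(z^0)\le E+1+r^{-4}\cdot r^2|R|\le2(E+1).\qquad∎$$

Let $T$ be the length of the schedule in step 4, which is the maximum of $\sum_{j\in P}p_j/v_{a(j)}$ over chains $P$. Let $W_b$ be the total size of the jobs with $a(j)=b$.

**Corollary 1.** *We have $T\le4(E+1)$ and $W_b\le2F_b(z^*)$.*

*Proof.* In $z^*$, at least half of job $j$ has rank at least $a(j)$, and hence rate at most $v_{a(j)}$. So $T\le2T(z^*)$. At least half of the job also has rank at most $a(j)$, which gives the second bound. ∎

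For the rest of the analysis, fix a symmetric norm $N$ and any competing plan $Y$. Scale $N$ so that $C_N(Y)=1$. Let $m\le n$ be an integer with $S(m)=S(n)$. For a set of machines we take the number of machines or $n$, whichever is smaller. For a general norm we take $m=n$. By (1) and Lemma 1,

$$\Lambda(k)\le S(k)\ \text{ for all }k,\qquad W\le S(m).\tag{4}$$

Put $q_b=r^{\max\{b-2,0\}}$ and $\sigma_b=S(q_b)$. We will charge the work of rank $b$ to the capacity $\sigma_b$. By (3) and (4),

$$\sigma_b\ge\Lambda(q_b)\ge\Lambda_b/r^2.\tag{5}$$

Call a rank $b$ *tight* if $b+1\in R$ and $\sigma_b<r^2\Lambda_b$. The next lemma is the main step. It bounds the overload of all tight ranks together by a quantity that does not depend on their number.

**Lemma 6.** $\displaystyle\sum_{b\text{ tight}}\max\left\{\frac{F_b(z^*)}{\sigma_b}-1,\ 0\right\}\le r^{11}.$

*Proof.* Run each non-zero round $y^t$ of $Y$ for time $N(y^t)$, with the constant rate vector $u^t=y^t/N(y^t)$. The total time is 1, and $N(u^t)=1$.

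Put $\theta_b=\sigma_b/q_b$. By (1), $\mathrm{top}_{q_b}(u^t)\le\sigma_b$. So at any moment fewer than $q_b$ jobs have rate above $\theta_b$, and their rates sum to at most $\sigma_b$. It follows that

$$Y\text{ does at most }\sigma_b\text{ work at rates above }\theta_b.\tag{6}$$

If $b$ is tight, then (3) gives

$$\theta_b<\frac{r^2\Lambda_b}{r^{b-2}}=r^4v_b\le r^5v_{b+1}.\tag{7}$$

We use $Y$ to modify $z^*$. Split job $j$ into pieces indexed by $(b,t)$, of size $z^*_{jb}y^t_j/p_j$, and discard the empty pieces. Give piece $(b,t)$ the new rank

$$\max\bigl(\{b\}\cup\{c+1:\ c\text{ is tight and }u^t_j\le\theta_c\}\bigr).$$

Ranks stay in $R$ and never decrease. We therefore obtain a fractional assignment $z'$ with $F_b(z')\le F_b(z^*)$ for all $b$. If $b$ is tight, a piece whose new rank is at most $b$ must have rate above $\theta_b$ in $Y$. So $F_b(z')\le\sigma_b$ by (6).

By (7), a piece whose rank has changed receives a rate of at least $u^t_j/r^5$. The duration of job $j$ thus grows by at most $r^5$ times the time for which $Y$ runs it. The jobs of a chain occupy disjoint times in $Y$, so $T(z')\le T(z^*)+r^5$. Since $\Psi(z^*)\le\Psi(z')$, we obtain

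$$\sum_{b\text{ tight}}\frac{\max\{F_b(z^*)-\sigma_b,0\}}{\Lambda_b}\le\sum_{b\in R}\frac{F_b(z^*)-F_b(z')}{\Lambda_b}\le r^9.$$

The lemma now follows from (5). ∎

Define the *load* $D=\sum_{b\in R}W_b/\sigma_b$.

**Lemma 7.** $D=O(\lambda(m))$.

*Proof.* Let $R_m=\{b\in R:q_b<m\}$, which is an initial segment of $R$. Outside $R_m$ we have $\sigma_b\ge W$ by (4), so those ranks contribute at most 1 to $D$ in total.

Consider a rank $b\in R_m$ that is not tight. If $\sigma_b\ge r^2\Lambda_b$, then $F_b(z^*)/\sigma_b\le1$ by Lemma 5. Otherwise $b+1\notin R$, so $b$ is element number $r^2$ of its epoch $e$. As $r^2\ge4$, the index $b-2$ lies in the same epoch. Then $\sigma_b\ge\Lambda_{b-2}\ge r^eH$, and Lemma 5 gives $F_b(z^*)/\sigma_b\le r^2$. Each rank of this second kind is the last of $r^2$ ranks of its epoch, all of them in $R_m$. So these ranks contribute at most $|R_m|$ to $\sum_{b\in R_m}F_b(z^*)/\sigma_b$.

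Together with Lemma 6 and Corollary 1, this gives

$$D\le1+4|R_m|+2r^{11},\tag{8}$$

and the last term can be omitted if $R_m$ contains no tight rank.

If $M$ is bounded by an absolute constant, so are $r$ and $|R|$, and we are done. We may therefore assume that $M$ is large, and in particular that $r^4\le\sqrt M$.

We first bound $|R_m|$. If $\log m\le(\log M)^2$, then $r\ge(\log m)^{1/24}$, and so $|R_m|\le\log_rm+3=O(\lambda(m))$. Otherwise

$$|R_m|\le r^2(E+1)=O\bigl((\log M)^{7/6}\bigr)=O\bigl((\log m)^{7/12}\bigr).$$

It remains to handle the last term of (8). If $m\ge\sqrt M$, it is $O(\lambda(m))$ by (2). If $m<\sqrt M$, then every $b\in R_m$ satisfies

$$\sigma_b\ge q_b\frac{S(m)}m\ge q_b\frac{MH}m\ge r^4q_bH\ge r^2\Lambda_b.$$

So no rank in $R_m$ is tight, and the term can be omitted. ∎

**Lemma 8.** $C_N(X)\le\min\{4T+D,\ 1+mT/M\}$.

*Proof.* Between consecutive completion times, the schedule of step 4 has a constant rate vector $g$. Here $g_j=v_{a(j)}$ if $j$ is running, and $g_j=0$ otherwise. The cost $C_N(X)$ is the integral of $N(g)$ over $[0,T]$.

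Fix a moment, and let $n_b$ be the number of running jobs of rank $b$. Call $b$ *heavy* if $n_b\ge q_b$, and *light* otherwise. The entries of a heavy rank form a vector of norm $n_bv_b/S(n_b)\le n_bv_b/\sigma_b$.

Let $g'$ consist of the entries of all light ranks. We claim that $\mathrm{top}_k(g')\le4\Lambda(k)$ for every $k$. An entry of rank $b$ with $r^b>k$ is at most $\Lambda(k)/k$, so such entries contribute at most $\Lambda(k)$.

For the other entries, note that a light rank $b$ has at most $r^{b-2}$ running jobs, whose rates sum to at most $\Lambda_b/r^2$. Choose $e$ with $r^eH\le\Lambda(k)<r^{e+1}H$. Ranks with $r^b\le k$ lie in epochs $0,\ldots,e$, and each epoch has at most $r^2$ ranks. Those in epoch $e$ contribute at most $\Lambda(k)$. The earlier epochs contribute at most $\sum_{e'<e}r^{e'+1}H\le2\Lambda(k)$. This proves the claim.

Dominance and Lemma 1 now give $N(g')\le4N(\mu)\le4$. Hence $N(g)\le4+\sum_bn_bv_b/\sigma_b$, and integrating gives $C_N(X)\le4T+D$.

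For the second bound, sort the entries of $g$ in decreasing order and divide them into blocks of $m$, the last possibly shorter. Entries of the first block are at most $H$. Entries of each later block are at most the average of the preceding block. By the triangle inequality and (4),

$$N(g)\le\Bigl(H+\frac1m\sum_jg_j\Bigr)N(\mathbf 1_m)\le\frac{mH+\sum_jg_j}{W}.$$

Integrating gives $C_N(X)\le mT/M+1$. ∎

**Theorem 3.** *Given only the job sizes and the precedence order, Chain-Plan computes in polynomial time a plan $X$ with at most $n$ rounds and the following properties.*

1. *For every $m$ and every set $s$ of $m$ uniformly related machines, $C_s(X)=O(\lambda(m))\,C^*_s$.*
2. *For every symmetric norm $N$ and every plan $Y$, $C_N(X)=O(\lambda(n))\,C_N(Y)$.*

*The implied constants are absolute.*

*Proof.* Use the normalization and the choice of $m$ made after Corollary 1. If $m\ge\sqrt M$, then $T=O(\lambda(m))$ by Corollary 1 and (2). Lemmas 7 and 8 then give $C_N(X)=O(\lambda(m))$. If $m<\sqrt M$, the second bound of Lemma 8 gives

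$$C_N(X)\le1+\frac{4(1+\log M)}{\sqrt M}=O(1).$$

Since $\lambda$ is non-decreasing, both statements follow. ∎

Both bounds are tight up to a constant factor, because the instance in Theorem 2 has $K=\Omega(\lambda(n_K))$ as well as $K=\Omega(\lambda(m))$.

### 4.1 Non-preemptive Schedules

Running a plan requires preemption. The ranks $a(j)$, however, can also be used without it. The resulting ratio is that of Li [16]. What is new is that the linear program is solved only once, before the machines are known.

**Theorem 4.** *Given the ranks computed by Chain-Plan and any $m$ uniformly related machines, one pass of list scheduling, with each job restricted to a group of machines determined by its rank, gives a non-preemptive schedule of length $O(\lambda(m))\,C^*_s$.*

*Proof.* Keep at most the $n$ fastest machines. For the analysis, scale the speeds so that $C^*_s=1$.

For each $h\ge0$ with $2^hs_1\le S(m)$, let $i_h$ be the least index with $S(i_h)\ge2^hs_1$. Put $i_{-1}=0$. Group $G_h$ consists of machines $i_{h-1}+1,\ldots,i_h$. Since $S(i_0)=s_1$ and $S(i_h)<(2^h+1)s_1$, the total speed of $G_h$ is at least $2^{h-2}s_1$.

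For a rank $b$, put $q=\min\{q_b,m\}$, so that $S(q)=\sigma_b$. Assign the jobs of this rank to $G_h$, where $h\ge0$ is the largest index with $2^{h+1}s_1\le S(q)$. Take $h=0$ if there is no such index. This rule does not depend on the scaling. The chosen group has total speed at least $\sigma_b/16$.

Every machine in the group has speed at least $S(q)/(2q)$. This is clear for $h=0$. For $h\ge1$, machines $i_h,\ldots,q$ have total speed above $S(q)/2$, and $i_h$ is the fastest of them. By (4), $S(q)/q$ is at least $v_b$ and also at least $W/m$. So the jobs of any chain take a total time of at most $2\min\{T,m/M\}$.

We finish with the list scheduling argument of [3, 16]. Let no machine idle while a job assigned to its group is available, and trace a chain back as in Lemma 4. At every moment either a job of this chain is running or all machines of some group are busy. The second case lasts for at most $16D$ in total. Hence

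$$C_{\max}\le2\min\{T,m/M\}+16D.$$

The minimum is $O(\lambda(m))$ if $m\ge\sqrt M$, and at most 1 otherwise. Lemma 7 bounds $D$. ∎

### 4.2 Libraries of Plans

One might hope to avoid Theorem 2 by preparing a few plans and choosing among them when the machines are known. Say that a library of plans has *ratio $\rho$* if, for every set $s$ of at most $m$ machines, it contains a plan of makespan at most $\rho\,C^*_s$. We show that a constant ratio takes polynomially many plans.

**Theorem 5.** *Every instance has a library of at most $2m$ plans with ratio 16. On the other hand, there is an absolute constant $\gamma>0$ such that, for every $\rho\ge2$ and all sufficiently large $m$, some series-parallel instance needs more than $m^{\gamma/(\rho\log\rho)}$ plans for ratio $\rho$.*

*Proof.* Scale each set of machines so that $s_1=1$, and record $\lfloor\log S(2^i)\rfloor$ for $0\le i\le\lceil\log m\rceil$. This sequence starts at 0 and has increments 0 or 1, so there are at most $2m$ possibilities. Two sets with the same sequence have capacities within a factor 4 of each other at every $k$. By Theorem 1 the same is true of their norms. It therefore suffices to store an optimal plan for one representative of each sequence. This proves existence only, and we do not claim to find these plans efficiently.

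For the lower bound, put $K=\lceil108\rho\rceil$, $Z=2^Kn_K$ and $d=\lfloor\log m/(2\log Z)\rfloor$. Assume that $m$ is large enough for $d\ge1$. The instance has levels $g=0,\ldots,d-1$. Level $g$ consists of $Z^{2g}$ copies of $I_K$, with all sizes multiplied by $Z^{-g}$. All copies are mutually independent.

Take $s^c$ as in Section 3, with exactly $n_K$ slow machines. Its total speed is at most $n_K$. For each vector of types $(c_0,\ldots,c_{d-1})$, form a set $s$ of machines by giving every copy at level $g$ its own copy of $s^{c_g}$, with speeds multiplied by $Z^{-g}$. There are at most $Z^{2d}\le m$ machines, and $C^*_s\le3$ by Lemma 4.

Fix $g$, and write $c=c_g$ and $k=w_cZ^{2g}$. The machines of earlier levels have total speed at most $2n_KZ^{g-1}\le V_cZ^g$. The fast machines of level $g$ have total speed $V_cZ^g$. Every other machine has speed at most $2^{-c}Z^{-g}$. Hence $S(k)\le3V_cZ^g$.

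A plan $X$ induces, after rescaling, a plan for each copy of $I_K$. Let $\bar\Phi_{g,c}$ be the average of $\Phi_c$ over the copies at level $g$. Taking the $w_c$ largest entries from each of these copies in each round gives

$$C_s(X)\ge\sum_t\frac{\mathrm{top}_k(x^t)}{3V_cZ^g}\ge\frac{\bar\Phi_{g,c}}3.$$

Call a type $c$ *cheap* at level $g$ if $\bar\Phi_{g,c}\le K/12$. If the set $A$ of cheap types is non-empty, averaging Lemma 3 over the copies gives $|A|^2/6<|A|K/12$. So fewer than $K/2$ types are cheap at each level.

If $C_s(X)\le\rho\,C^*_s\le K/36$, then every $c_g$ must be cheap at its level. A single plan thus serves less than a $2^{-d}$ fraction of the vectors, and more than $2^d$ plans are needed. Finally, $\log Z=O(\rho\log\rho)$, so $d=\Omega(\log m/(\rho\log\rho))$. ∎

## 5 Conclusions

For preemptive plans fixed before the machines are known, the factor 2 of Brent's theorem becomes $\Theta(\log m/\log\log m)$ on uniformly related machines. A maximal chain decomposition and one linear program suffice to attain this bound.

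Three questions remain. A fixed priority list can react to the order in which jobs finish, so Theorem 2 does not apply to it, and we do not know the best ratio of one list over all speeds. Our hard instances are not forests, and the best ratio of a single plan for forests is open. Finally, Theorem 5 leaves open the exact tradeoff between the size of a library and its ratio.
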